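\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{The Price of Source Routing\\ When Packets Have Different Delay Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adversarial packet networks in which each packet has its own delay requirement. The \emph{stretch} of a protocol is the largest ratio of a packet's delay to its requirement. We assume that there are routes of at most $d$ links that load no link above a rate $r<1$, at the time scale of each requirement. When all requirements are equal, Andrews, Fern\'andez, Goel and Zhang fix every route at its source and obtain a stretch polynomial in $1/(1-r)$ and the number of links $m$.

We show that this is impossible with two different requirements. At rate $1-\Theta(\log m/m)$, every on-line source routing protocol can be forced to have stretch $2^{\Omega(m/\log m)}$. On the same inputs an off-line schedule meets every requirement, and a distributed protocol that routes hop by hop has polynomial stretch.

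We also find what source routing can achieve. At any fixed rate the optimal stretch is $d^{\Theta(r/(1-r))}$, up to factors polylogarithmic in $m$ and the largest requirement. As $r\to1$ the exponent is $1/(1-r)\pm O(1)$.

Finally, we consider the standard model, with given routes and no requirements. We ask for the best bound on a packet's delay in terms of the length $d_p$ of its \emph{own} route. Up to a factor linear in the burst size and $\log m$, the answer at a fixed rate is $d_p^{\,1+\Theta(r\log(2/r)/(1-r))}$. In particular it is superlinear at every positive rate, even off-line.
\end{abstract}

\section{Introduction}

A packet network has to decide which links a packet crosses and when it crosses them. In \emph{source routing} the whole route is fixed by the time the packet leaves its source. In \emph{active routing} it is chosen one hop at a time. In the Adversarial Queueing Model~\cite{BKRSW,AAFKLL}, Aiello et al.~\cite{AKOR} showed that active routing can carry any traffic that has routes of load $r<1$. Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ} showed that source routing can do so too, with delays polynomial in the network size, the burst size and $1/(1-r)$.

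That guarantee is the same for every packet. The paper~\cite{AFGZ} closes by asking about networks in which urgent packets are mixed with packets that can wait, and suggests that the choice of routes might help to schedule such traffic. We answer this question for the worst case. A choice made at the source hardly helps, whereas choices made along the way can help exponentially.

We use the following model. The network is a directed graph with $n$ nodes and $m\ge2$ links, and has no loops or isolated nodes. In each step $0,1,2,\dots$ the adversary injects packets, and then each link transmits at most one packet. A packet $p$ has a source, a destination and an integer \emph{requirement} $D_p\in[1,D]$. Its \emph{delay} is the number of steps from its injection to its last transmission, inclusive. The \emph{stretch} is the supremum over all packets of the delay divided by $D_p$.

A set of routed packets is \emph{$(w,r)$-bounded} if, for every link and every interval of $T$ steps, at most $rT+w$ of the packets injected in the interval use the link. This is the usual constraint on the adversary, in leaky-bucket form. Routes are \emph{$r$-admissible} if
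\begin{itemize}
\item the route of each packet $p$ is a simple path of at most $\min\{d,D_p\}$ links, and
\item for every integer $w\ge1$, the packets with $D_p\le w$ are $(w,r)$-bounded.
\end{itemize}
Injections are $r$-admissible if they have such routes. They are \emph{$r$-schedulable} if they have simple routes of at most $d$ links and an off-line schedule that meets every requirement, in which each link transmits at most $rT+1$ packets in any $T$ consecutive steps. Schedulable injections are admissible, since $r(T+w-1)+1\le rT+w$. Our protocols need only admissibility, and our lower bounds for source routing hold for schedulable injections. Protocols know the network and the parameters of the adversary, and have a common clock. We write $\ve=1-r$.

\subsection{The Optimal Stretch of Source Routing}

Let $\alpha(r)$ be the infimum of all $\alpha$ for which some deterministic on-line source routing protocol has stretch $O(d^{\alpha}\log^2(mD))$ on all $r$-admissible injections in all networks. The hidden constant may depend on $r$ and $\alpha$.

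\paragraph{Our result.}
\begin{theorem}\label{t:alpha}
Uniformly over $0<r<1$ we have $\alpha(r)=\Theta(r/(1-r))$. If $r=1-1/N$ for an integer $N\ge100$, then
\[ N-10\le\alpha(r)\le N. \]
The lower bounds hold for $r$-schedulable injections. They also hold, with probability at least $1/2$, for randomized centralized protocols.
\end{theorem}

Thus no constant amount of spare capacity gives polylogarithmic stretch, and the degree of the best polynomial grows without bound as the load approaches capacity.

The protocol behind the upper bound routes each packet at injection by one shortest path computation. Like the basic protocol of~\cite{AFGZ}, it assumes that the sources can read and update link counters instantly. Its scheduling part also uses shared counters. It can do without them at the cost of a factor $n$ in the stretch.

\paragraph{Why the exponent is $1/\ve$.}
A route avoids the links that urgent traffic occupies when the route is chosen. Once the packet is $L$ steps old, this information is stale for urgent traffic that moves every $L$ steps. The packet then meets many occupied links and waits about $L$ steps each time. This makes it old enough to be caught by urgent traffic that moves more slowly, and so on. At each time scale the spare capacity can rescue only an $\ve$ fraction of the packets. The process therefore lasts for about $1/\ve$ scales. Our protocol mirrors this argument by spreading the traffic evenly over $1/\ve$ time scales from the start.

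\subsection{Source Routing versus Active Routing}

\paragraph{Our result.}
\begin{theorem}\label{t:gap}
\begin{enumerate}
\item[(a)] For infinitely many $m$ there are a network with $m$ links, a rate $r=1-\Theta(\log m/m)$, and a distribution on $r$-schedulable injections with only two requirements, $1$ and $D=2^{O(m)}$, such that every on-line source routing protocol has stretch $2^{\Omega(m/\log m)}$ with probability at least $1/2$.
\item[(b)] In every network, a deterministic distributed active routing protocol has stretch $O(n^4m^2\ve^{-2}\log^2(mD/\ve))$ on all $r$-admissible injections.
\end{enumerate}
\end{theorem}

On the inputs of part (a), the bound in part (b) is polynomial in $m$.

\paragraph{Relation to previous work.}
With a single requirement, the two kinds of routing both have polynomial stretch~\cite{AKOR,AFGZ}. Superpolynomial delays were known for particular protocols~\cite{AAFKLL} and for a class of deterministic distributed protocols~\cite{AZtemp}. Part (a) places no restriction on the scheduler. Andrews and Zhang studied delay requirements for permanent sessions on fixed routes~\cite{AZreq}, and stability under adversarially varying link rates~\cite{AZvary}. The protocol of part (b) is a backpressure protocol in the line of~\cite{TE,AL,AKOR}. We give each requirement its own scale in the potential function.

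\subsection{Delay in Terms of a Packet's Own Route}

Now let the adversary give $(w,r)$-bounded simple routes and no requirements. Random initial delays yield a delay that is nearly linear in the length of the \emph{longest} route~\cite{AAFKLL,SV}. One would prefer the delay of packet $p$ to depend on the number $d_p$ of links in its own route. Bounds that are linear in $d_p$ are known for permanent sessions~\cite{AFHLZ} and, in expectation, for time-invariant stochastic injections; see~\cite{SV,Kess}.

Let $\theta(r)$ be the infimum of all $\theta$ such that every $(w,r)$-bounded set of simple routes has a schedule in which each packet $p$ has delay $O((w+\log m)\,d_p^{\,\theta})$. The hidden constant may depend on $r$ and $\theta$.

\paragraph{Our result.}
\begin{theorem}\label{t:theta}
Uniformly over $0<r<1$ we have
\[ \theta(r)=1+\Theta\!\left(\frac{r\log(2/r)}{1-r}\right). \]
The lower bound applies to off-line schedules with $w=1$. The upper bound is attained by a deterministic on-line protocol with shared counters.
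\end{theorem}

\subsection{Other Related Work}

Much work on deadlines allows packets to be dropped and maximizes the number or weight of those delivered on time, e.g.~\cite{EM,TG}. Here every packet must be delivered. For a static set of packets, Leighton, Maggs and Rao~\cite{LMR} showed that $O(\text{congestion}+\text{dilation})$ steps suffice. Haeupler et al.~\cite{HPRSZ} gave deterministic local routing rules whose completion time in undirected networks is optimal up to polylogarithmic factors. Miller, Patt-Shamir and Rosenbaum~\cite{MPR} found a rate-dependent exponent for a different quantity, the buffer space needed on a path. Our use of time division at low rates resembles theirs.

\section{Source Routing with Delay Requirements}\label{s:routing}

In this section we find routes on-line that are admissible at all time scales at once. As in~\cite{AFGZ}, which builds on~\cite{GK}, the length of a link is exponential in its recent load. We keep one such term for each time scale.

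\paragraph{Protocol.}
Fix $R\in(r,1)$. Let $\eta=R-r$, $\delta=\eta/15$ and $J=\lceil\log_2D\rceil$, and let $W_j=2^j/\delta$ for $0\le j\le J$. The \emph{scale} of $p$ is the least $j\ge0$ with $D_p\le2^j$. Each link $e$ has counters $b(e,0),\dots,b(e,J)$, initially zero. For a packet $p$ of scale $i$, the length of $e$ is
\[ \sum_{j\ge i}\exp(b(e,j)/W_j). \]
We route $p$ on a shortest path among those with at most $\min\{d,D_p\}$ links. We then add $1$ to $b(e,j)$ for every $e$ on the route and every $j\ge i$. At the end of each step, every counter $b$ is replaced by $\max\{0,b-R\}$.

\begin{theorem}\label{t:routing}
If the injections are $r$-admissible, then the chosen routes are $R$-admissible for the requirements $KD_p$, where
\[ K=\left\lceil 6+\frac{30}{\eta}\ln\frac{8m(J+1)2^J}{\eta}\right\rceil=O\!\left(\frac1\eta\log\frac{mD}{\eta}\right). \]
\end{theorem}

\paragraph{Analysis.}
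Fix $r$-admissible routes. Define counters $b^*(e,j)$ from these routes in the same way, with $r$ in place of $R$. Applying admissibility to the interval since $b^*(e,j)$ was last zero gives $b^*(e,j)\le2^j+1\le2^{j+1}$. Let
\[ z(e,j)=b(e,j)-(1+\eta/2)\,b^*(e,j),\qquad \Phi=\sum_{e,j}W_j\exp(z(e,j)/W_j). \]
Then $b(e,j)-3\cdot2^j\le z(e,j)\le b(e,j)$.

\begin{lemma}\label{l:phi}
At all times $\Phi\le 8m(J+1)W_J/\eta$.
\end{lemma}
\begin{proof}
Suppose a packet of scale $i$ is injected. Let $P$ be our route for it and $P^*$ its admissible route. For $j\ge i$, the value $z(e,j)$ changes by $\mathbf 1[e\in P]-(1+\eta/2)\mathbf 1[e\in P^*]$. Its old and new values lie in $[b(e,j)-5\cdot2^j,\;b(e,j)+2^j]$, where $b$ is taken before the update. By the mean value theorem, $\Phi$ increases by at most
\[ \exp(\delta)\,\mathrm{length}(P)-(1+\eta/2)\exp(-5\delta)\,\mathrm{length}(P^*). \]
This is at most zero, because $P$ is no longer than $P^*$ and $\exp(6\delta)\le1+\eta/2$.

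Now consider the end of a step. Fix $(e,j)$ and let $\varphi=\exp(z/W_j)$. If $b\ge R$, then $z$ falls by at least $R-(1+\eta/2)r\ge\eta/2$, so its term in $\Phi$ falls by at least $\eta\varphi/4$. If $b<R$, then $\varphi\le2$, the new value of $z$ is at most zero, and $z$ rises by at most $3/2$. The term then rises by at most $3/2\le2-\eta\varphi/4$. Summing over all terms, the new potential is at most
\[ \left(1-\frac{\eta}{4W_J}\right)\Phi+2m(J+1). \]
The claimed bound holds initially and is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:routing}]
Lemma~\ref{l:phi} gives $z(e,j)\le W_j\ln(8m(J+1)2^J/\eta)$, and so $b(e,j)\le K2^{j-1}$. A counter loses at most $R$ per step. Hence the packets of scale at most $j$ are $(K2^{j-1},R)$-bounded. The packets with $D_p\le w$ have scale at most $j$ for some $j$ with $2^j<2w$, so they are $(Kw,R)$-bounded.
\end{proof}

\section{Scheduling at Many Time Scales}\label{s:scheduling}

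We now take the routes as given. The usual way to get short delays is to collect packets into a batch and spread the batch over the next interval~\cite{LMR,AAFKLL,AFGZ}. This fails here, because more urgent packets may fill the next interval. We therefore divide each class among $k$ levels. Each level is thin enough to fit into the capacity that is always spare.

\subsection{The Basic Scheduling Protocol}

For an integer $k\ge1$ let
\[ r_k=\frac{2k-1}{2k+1},\qquad a=1200k^3,\qquad A=\lceil48k\ln(25km^2)\rceil,\qquad H=48k^3\nu A. \]
Here $\nu=1$ if the sources share their counters, and $\nu=n$ if each source works alone.

\begin{theorem}\label{t:sched}
Let $r\le r_k$. Suppose that the packets are labeled with classes $1,2,\dots$, and that for each $j$ the packets of class at most $j$ are $(w_j,r)$-bounded and have simple routes of at most $d_j$ links. Then a deterministic on-line protocol gives every packet of class $j$ a delay of at most $\Delta_{j+k-1}$, where $\Delta_0=0$ and
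\begin{equation}\label{e:rec}
\Delta_i\le a\bigl(d_i(\Delta_{i-1}+H)+w_i\bigr).
\end{equation}
\end{theorem}

We use the following on-line form of the method of pessimistic estimators~\cite{Rag}. The idea of running such a rule separately at each source comes from~\cite{AFGZ}.

\begin{lemma}\label{l:balance}
Let $0<\gamma\le1$, and suppose there are at most $Z$ counters. Items arrive one at a time. Each item has $F$ options, which are pairwise disjoint sets of counters. There is a deterministic on-line rule for choosing options with the following property. A counter that lies in some option of $\ell$ items lies in at most $(1+\gamma)\ell/F+(2/\gamma)\ln Z$ chosen options.
\end{lemma}
\begin{proof}
For a counter $c$, let $\ell_c$ be the number of items so far with an option containing $c$. Let $x_c$ be the number of chosen options containing $c$. The sum $\sum_c(1+\gamma)^{x_c}(1+\gamma/F)^{-\ell_c}$ starts at no more than $Z$. A uniformly random option leaves its expectation unchanged, so we can always choose an option that does not increase it. Thus $x_c\ln(1+\gamma)\le\ln Z+\gamma\ell_c/F$. Now use $\ln(1+\gamma)\ge\gamma/(1+\gamma)$.
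\end{proof}

\paragraph{Protocol.}
We may assume that $d_i\le m$. We apply Lemma~\ref{l:balance} with $\gamma=1/(24k)$ and $Z=25km^2$, so its additive term is at most $A$. If $\nu=n$, each source runs every application below on its own packets.

First we assign \emph{levels}. Time is cut into windows of $H$ steps, and the rule is started afresh for each class and each window. A packet of class $j$ has $k$ options, the levels $j,\dots,j+k-1$. Option $i$ consists of the counters $(e,i)$ for the links $e$ on the route.

Next we assign \emph{frames}. Let $T_i$ be the least positive multiple of $H$ with
\begin{equation}\label{e:T}
T_i\ge24k^2(\Delta_{i-1}+w_i/d_i),
\end{equation}
and let
\[ F_i=24kd_i,\qquad M_i=(F_i+d_i)T_i=(1+\gamma)F_iT_i,\qquad\Delta_i=2M_i. \]
These values satisfy~\eqref{e:rec}, and $\Delta_i\ge\max\{\Delta_{i-1},w_i\}$. For level $i$, time is cut into intervals of $M_i$ steps. Each interval consists of $F_i+d_i$ frames of $T_i$ steps. The level-$i$ packets injected in one interval are sent in the next. Each has the options $f=1,\dots,F_i$, where option $f$ assigns the $\ell$th link of the route to frame $f+\ell-1$. The counters are the pairs (link, frame), and the rule is started afresh for each level and each interval.

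A packet is eligible to cross a link during the frame assigned to that link. Each link transmits an eligible packet of the lowest level present.

\paragraph{Analysis.}
\begin{lemma}\label{l:frame}
At most $rT_i/k+T_i/(4k^2)+w_i/d_i$ packets of level $i$ are assigned to any one link and frame.
\end{lemma}
\begin{proof}
Level $i$ draws on at most $k$ classes, none of them above $i$. So the number of level-$i$ packets that are injected in one interval and use a given link is at most
\[ X=\frac{(1+\gamma)(rM_i+w_i)}{k}+k\nu A\frac{M_i}{H}=\frac{(1+\gamma)(rM_i+w_i)}{k}+\frac{M_i}{48k^2}. \]
The number assigned to a given frame is at most
\[ \frac{(1+\gamma)X}{F_i}+\nu A\le\frac{(1+\gamma)^3rT_i}{k}+\frac{w_i}{d_i}+\frac{T_i}{24k^2}+\frac{T_i}{48k^2}. \]
The lemma follows from $(1+\gamma)^3\le1+1/(6k)$ and $\frac16+\frac1{24}+\frac1{48}<\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sched}]
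We show that every packet crosses each link in its assigned frame, by induction on the level and then on time. A packet of level $i$ then has delay at most $2M_i=\Delta_i$, which proves the theorem.

Fix a link $e$ and a frame of level $i$. By induction, the packets assigned to this pair are waiting at $e$ when the frame begins. A packet of lower level has class at most $i-1$ and delay at most $\Delta_{i-1}$. There are no such packets if $i=1$. Otherwise at most $r(T_i+\Delta_{i-1})+w_{i-1}\le rT_i+2\Delta_{i-1}$ of them cross $e$ during the frame. Since $r\le r_k$, we have $r+r/k\le1-1/(3k^2)$. By Lemma~\ref{l:frame} and~\eqref{e:T}, the two kinds of packets together number at most
\[ T_i-\frac{T_i}{12k^2}+2\Delta_{i-1}+\frac{w_i}{d_i}\le T_i. \]
The link transmits one of them in every step in which an assigned packet is waiting. Hence all assigned packets cross within the frame.
\end{proof}

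\subsection{The Upper Bounds}

At low rates we use \emph{channels}. Suppose $r\le1/(3q)$ for an integer $q\ge1$. Group the steps into rounds of $q$, and give one step of each round to each of $q$ channels. Class $j$ uses channel $j\bmod q$. Each channel runs the protocol with $k=1$ on its own classes. It treats a round as one step, and a packet as injected in the round after its true injection. The rate seen by a channel is at most $1/3=r_1$. A delay of $\Delta$ rounds is at most $q(\Delta+1)$ steps.

\begin{corollary}\label{c:stretch}
Any $r$-admissible routes can be scheduled on-line with stretch at most $4aH(2ad)^k$ if $r\le r_k$, and with stretch $O(q\nu d^{1/q}\log m)$ if $r\le1/(3q)$.
\end{corollary}
\begin{proof}
Given thresholds $w_1<w_2<\cdots$, let the class of $p$ be the least $j$ with $D_p\le w_j$, and let $d_j=\min\{d,w_j\}$. Put $\rho=2ad$. Then~\eqref{e:rec} gives $\Delta_i\le(\rho/2)\Delta_{i-1}+2aHw_i$. If consecutive thresholds differ by a factor of at least $\rho$, induction gives $\Delta_i\le4aHw_i$.

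For the first claim take $w_j=\rho^j$. A packet of class $j$ has $D_p\ge\rho^{j-1}$ and delay at most $4aH\rho^{j+k-1}$. For the second take $w_j=\lceil\rho^{1/q}\rceil^j$ and use $q$ channels. Consecutive thresholds within a channel differ by a factor of at least $\rho$. So the delay is at most $q(4aHw_j+1)$, where $w_j\le\lceil\rho^{1/q}\rceil D_p$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:alpha}]
Combine Theorem~\ref{t:routing} and Corollary~\ref{c:stretch}, with $\nu=1$. If $r\le1-1/N$, take $k=N$ and $R=r_N>r$. This gives $\alpha(r)\le N$. If $r\le1/6$, take $R=2r$ and $q=\lfloor1/(6r)\rfloor$. This gives $\alpha(r)\le1/q$. Together these imply $\alpha(r)\le12r/(1-r)$ for all $r$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:theta}]
Take thresholds with $\lambda_{j+1}=\lambda_j^{\mu}$ for some $\mu>1$. Let the class of $p$ be the least $j$ with $d_p\le\lambda_j$, and put $d_j=\lfloor\lambda_j\rfloor$, $w_j=w$ and $\nu=1$. Writing $Y_i=\Delta_i+w+H$, we get $Y_i\le2a\lambda_iY_{i-1}$ from~\eqref{e:rec}. Class $1$ has delay $O(w+\log m)$. So consider a packet of class $j\ge2$, for which $\lambda_{j-1}<d_p$.

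For any $r$, take $k=\lceil1/\ve\rceil$, $\mu=1+1/k$ and $\lambda_1=2a$. Then
\[ Y_i\le(w+H)\prod_{\ell\le i}\lambda_\ell^2\le(w+H)\lambda_i^{2(k+1)}. \]
Also $\lambda_{j+k-1}=\lambda_{j-1}^{\mu^k}\le d_p^3$. Hence $\theta(r)\le6(k+1)$.

For $r\le1/6$, use $q=\lfloor1/(3r)\rfloor\ge2$ channels. Take $\mu=q^{1/q}$, and choose $\lambda_1$ so that $\lambda_1^{\mu-1}\ge2a$. Within a channel, each threshold is the $q$th power of the one before. So class $j$ has a delay of at most $(w+H)\lambda_j^{\mu q/(q-1)}$ rounds. Since $\lambda_j\le d_p^\mu$, we get $\theta(r)\le\mu^2q/(q-1)=1+O(\log q/q)$.
\end{proof}

\section{Lower Bounds}\label{s:lower}

An \emph{$x$-block} is an interval of steps of the form $[ix,(i+1)x)$. We write $t_p$ for the step in which the route of $p$ is fixed. It lies between the injection of $p$ and its first transmission, inclusive.

Our adversaries make independent random choices for different blocks. The injections up to any step depend only on the choices for blocks that have begun by that step. We use just one property of the way routes are chosen:
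\begin{quote}
$(*)$ Given $t_p$ and the route of $p$, the choices for blocks that begin after $t_p$ are still independent and uniform.
\end{quote}
Every on-line source routing protocol has this property, even if it is randomized and centralized. The next lemma covers all the ways in which a packet might be timed along its route.

\begin{lemma}\label{l:timing}
Let $1\le g\le h$ and $0<\beta<1$. Let $X$ be a random $h\times g$ array of zeros and ones with independent rows, in which every entry has mean $\mu$. The probability that some nondecreasing map $f:\{1,\dots,h\}\to\{1,\dots,g\}$ has $\sum_xX(x,f(x))<(1-\beta)\mu h$ is at most
\[ (6h/g)^g\exp(-\beta^2\mu h/2). \]
\end{lemma}
\begin{proof}
There are $\binom{h+g-1}{g-1}\le\binom{2h}{g}\le(6h/g)^g$ such maps. Apply a Chernoff bound to each.
\end{proof}

\subsection{Heavy Load}

Fix integers $N,B\ge100$, $g\ge2$ and $S\ge0$ with $gB\ge4\ln(2NB)$. Let $\ve=1/N$, $r=1-\ve$ and $\beta=1/B$. Define
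\begin{gather*}
s=\lfloor(1-7\beta)N\rfloor-3,\qquad h=B^4g,\qquad L=NB(S+h),\\
L_j=g^{j-1}L,\qquad U=B^2L_{s+1},\qquad U'=(1+\beta)U.
\end{gather*}
A step is \emph{active} unless it is a multiple of $N$. An \emph{epoch} is a $BL$-block.

\paragraph{Network.}
The network begins with a \emph{lock}, which consists of $2(B-1)$ internally disjoint two-link paths from a node $x$ to a node $v_0$. Half of the paths are called even and half odd. In an epoch of its own parity, a path has its first link \emph{open} and its second link \emph{closed}. In the other epochs the reverse holds.

The lock is followed by $sh$ \emph{layers}. Layer $i$ consists of $B$ internally disjoint two-link paths from $v_{i-1}$ to $v_i$, whose first links are called \emph{gates}. The layers are grouped into $s$ consecutive \emph{sections} of $h$ layers. For each layer of section $j$ and each $L_j$-block, one gate is chosen uniformly and independently to be closed during the block. The other gates are open.

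\paragraph{Injections.}
The terms open and closed only describe the traffic, and any link may be used at any time. In each active step before $U'$ we inject one \emph{urgent} packet for every closed link. It goes from the tail of the link to its head, so it has only one route, and its requirement is $1$. In each active step before $U$ we also inject $B-1$ \emph{tolerant} packets from $x$ to $v_{sh}$, with requirement $D=2BL$. The number of tolerant packets is
\[ P=(1-\beta)(1-\ve)BU. \]
We have $d=2sh+2$ and $m=2Bsh+4(B-1)$.

\begin{lemma}\label{l:offline}
The injections are $r$-schedulable.
\end{lemma}
\begin{proof}
Send each urgent packet at once. The $B-1$ tolerant packets injected in step $t$ cross the $B-1$ open first links of the lock in step $t$. They cross the second links in step $t+BL$, when these are open. After that they advance together by one link per active step. In each layer they take the $B-1$ gates that are open when they cross. No two packets meet at a link, only active steps are used, and each tolerant packet has delay at most $BL+4sh+1\le D$.
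\end{proof}

\paragraph{Analysis.}
For a tolerant packet $p$ and a section $j$, consider the first $g$ of the $L_j$-blocks that begin after $t_p$. Call $p$ \emph{lucky} if, for some $j$, its $h$ gates in section $j$ can be assigned to these blocks in nondecreasing order so that fewer than $(1-\beta)\beta h$ of them are closed in their assigned blocks.

\begin{lemma}\label{l:lucky}
Under $(*)$, with probability at least $1/2$ at most $\beta P$ packets are lucky.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:timing} with $\mu=\beta$. For a given packet and section, the probability is at most
\[ (6B^4)^g\exp(-gB/2)\le\exp(-gB/4)\le\frac1{2NB}, \]
since $B\ge100$. As $s\le N$, the expected number of lucky packets is at most $\beta P/2$. Now use Markov's inequality.
\end{proof}

\begin{lemma}\label{l:count}
If at most $\beta P$ packets are lucky, then some urgent packet has delay more than $S$, or some tolerant packet has delay more than $g^sL$.
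\end{lemma}
\begin{proof}
Suppose not. Then all tolerant packets are delivered before step $U'$.

Let a link be closed during a block of $\ell\ge L$ steps within $[0,U')$. It receives $(1-\ve)\ell$ urgent packets in the block, and all but at most $S$ of them cross within the block. So the number of tolerant packets that cross it in the block is at most
\begin{equation}\label{e:closed}
\ve\ell+S\le(1+\beta)\ve\ell.
\end{equation}

Call a tolerant packet $p$ \emph{$j$-old} if it crosses its first gate of section $j$ in step $t_p+L_j$ or later. We count the tolerant packets according to the largest $j$ for which they are $j$-old.

Suppose $p$ is not $1$-old. Then it crosses a closed link of the lock, or it crosses an open first link in the last $L$ steps of an epoch. Exactly $2(B-1)$ links of the lock are closed at any time. By~\eqref{e:closed}, the number of such packets is at most
\[ 2(B-1)(1+\beta)\ve U'+(B-1)\beta U'\le\bigl(2(1+4\beta)\ve+\beta\bigr)BU. \]

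Suppose instead that $j$ is the largest index for which $p$ is $j$-old. Then $p$ crosses all its gates of section $j$ during $[t_p+L_j,\,t_p+gL_j)$. For $j<s$ this holds because $p$ is not $(j+1)$-old, and for $j=s$ it follows from the bound on its delay. This interval lies within the first $g$ of the $L_j$-blocks that begin after $t_p$. So unless $p$ is lucky, it crosses at least $(1-\beta)\beta h$ closed gates in section $j$. By~\eqref{e:closed}, tolerant packets make at most $h(1+\beta)\ve U'$ such crossings in total. For each $j$, the number of these packets that are not lucky is therefore at most
\[ \frac{(1+\beta)^2}{1-\beta}\,\ve BU\le(1+4\beta)\ve BU. \]

Finally, at most $\beta BU$ packets are lucky. Since $(s+2)\ve\le1-7\beta-\ve$, we obtain
\[ \frac{P}{BU}\le(s+2)(1+4\beta)\ve+2\beta<1-\beta-\ve. \]
This contradicts $P=(1-\beta)(1-\ve)BU$.
\end{proof}

\begin{corollary}\label{c:heavy}
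For integers $N\ge100$ we have $\alpha(1-1/N)\ge N-10$ and $\theta(1-1/N)\ge N-9$.
\end{corollary}
\begin{proof}
Fix $N$ and take $B=N$, so that $s=N-10$. Let $g$ tend to infinity.

For $\alpha$, take $S=\lfloor g^s/(2B)\rfloor$, so that $g^sL\ge SD$. By Lemmas~\ref{l:lucky} and~\ref{l:count}, every source routing protocol has stretch more than $S$ with probability at least $1/2$. Here $d$ and $m$ are $\Theta(g)$, $D$ is polynomial in $g$, and $S=\Omega(d^{N-10})$.

For $\theta$, take $S=h$. Replace the lock by $B-1$ internally disjoint paths of $L$ links, with no urgent traffic. The adversary gives the $B-1$ tolerant packets of a step different paths. In each layer it gives them the $B-1$ gates that are open in the step of injection. Each link is given at most one packet per active step, so the routes are $(1,r)$-bounded. Property $(*)$ holds with $t_p$ the step of injection. Fix an outcome with at most $\beta P$ lucky packets. Every tolerant packet is now $1$-old, so the proof of Lemma~\ref{l:count} applies to every schedule. Either a one-link packet has delay more than $h=\Omega(m)$, or a packet with $d_p=L+2sh=\Theta(g)$ has delay more than $g^sL=\Omega(d_p^{N-9})$.
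\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}(a)]
Take $B=100$, $g=\lceil\ln(200N)\rceil$ and $S=\lfloor g^s/(2B)\rfloor$, and let $N$ tend to infinity. Then $s=\Theta(N)$, $m=\Theta(N\log N)$ and $\log D=O(m)$. By Lemmas~\ref{l:offline}, \ref{l:lucky} and~\ref{l:count}, the injections are $r$-schedulable and the stretch exceeds $S=2^{\Omega(m/\log m)}$ with probability at least $1/2$.
\end{proof}

\paragraph{Remark.}
Apply the protocol of Section~\ref{s:routing} to these injections with $R=r_N$. Then $K$ is polynomial in $m$, and all routes are fixed at injection. For an outcome with at most $\beta P$ lucky packets, we get $r_N$-admissible routes with two requirements on which every schedule has stretch at least $S/K=2^{\Omega(m/\log m)}$. So the polynomial scheduling theorem of~\cite{AFGZ} for given admissible routes does not extend to two requirements either.

\subsection{Light Load}

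At a low rate, no single class can overload a link. We therefore stack many classes on one link. The nested halving that we use is familiar from on-line load balancing~\cite{ANR}.

Let $q$ be the power of two with $1/q\le r<2/q$, and let $C=17q$. A step is now \emph{active} if it is a multiple of $q$. Let $2q\le L_1\le\dots\le L_{C+1}$ be powers of two, and let $U=L_{C+1}$.

\paragraph{Network.}
A \emph{cell} is a tuple $(c_1,\dots,c_C)$ of integers with $1\le c_i\le L_i$. Let $V$ be the number of cells. Each cell contains $2^C$ node-disjoint links, called \emph{lanes}, which are indexed by strings of $C$ bits. An \emph{$i$-line} is a set of $L_i$ cells that differ only in $c_i$.

For each $i$, each $i$-line and each setting $u$ of bits $i+1,\dots,C$, we build a \emph{track} on new nodes $z_0,\dots,z_{L_i}$. Consider the cell of the line with $c_i=x$, and its $2^{i-1}$ lanes that agree with $u$. We add a link from $z_{x-1}$ to the tail of each such lane, and a link from its head to $z_x$. The track has its own source, which is joined to $z_0$ by $2^{i-1}$ internally disjoint paths of $L_i$ links. Its destination is $z_{L_i}$.

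Coordinates never decrease along a path. So every route from the source of a track to its destination stays on the track. Such a route has $4L_i$ links and uses one lane in each cell of the line.

\paragraph{Injections.}
For each $j$, each tuple $(c_j,\dots,c_C)$ and each $L_j$-block, choose an independent random bit $y_j$. At any step this gives each cell a string $(y_1,\dots,y_C)$, and we call the lane with this index \emph{hot}. Along an $i$-line, the bits $y_{i+1},\dots,y_C$ are the same in all cells. The bits $y_1,\dots,y_i$ are independent from cell to cell.

Packets of \emph{type} $i$ are injected in every active step before $U$ that lies in the first half of an $L_{i+1}$-block. In such a step, each $i$-line receives $2^{i-1}$ packets. They are injected on the track whose setting $u$ is the current value of $(y_{i+1},\dots,y_C)$.

At a given step, type $i$ \emph{owns} the $2^{i-1}$ lanes of a cell that agree with the hot lane in bits $i+1,\dots,C$ and differ from it in bit $i$. No lane has two owners. We use this in two ways. In both, packets injected together on a track take different initial paths and different lanes.
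\begin{itemize}
\item[(i)] Let each packet advance one link per active step, and use lanes that its type owns when it crosses them. If $4qL_i\le L_{i+1}/2$, a packet of type $i$ finishes within its $L_{i+1}$-block, so these lanes are on its track. No two packets meet at a link. Hence, if this inequality holds for all $i$, the injections are $r$-schedulable with requirement $4qL_i$ for type $i$.
\item[(ii)] Let each packet use lanes that its type owns when it is injected. Each link is then given at most one packet per active step. These routes are $(1,r)$-bounded and satisfy $(*)$.
\end{itemize}

\paragraph{Analysis.}
\begin{lemma}\label{l:light}
There is a $\gamma>0$, depending only on $q$, such that the following holds. Suppose that $L_i\le\Delta_i\le\min\{L_{i+1}/2,\;\gamma L_1L_i\}$ for $1\le i\le C$, and that $(*)$ holds. Then with probability at least $1/2$, the routes have no schedule in which each packet $p$ starts no earlier than $t_p$ and every packet of type $i$ has delay at most $\Delta_i$, for all $i$.
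\end{lemma}
\begin{proof}
For a packet $p$ of type $i$, let $h=L_i$ and $g=\lceil\Delta_i/L_1\rceil$. The hypothesis gives $h\ge1/\gamma$ and $g\le2\gamma h$. Consider $g$ consecutive $L_1$-blocks, starting with the one that contains $t_p+L_i$. Let $X(x,b)=1$ if, in the $b$th of these blocks, the $x$th lane of $p$ agrees with the hot lane of its cell in bits $1,\dots,i$.

All the random bits involved belong to blocks that begin after $t_p$. So the rows of $X$ are independent and its entries have mean $2^{-i}$. Call $p$ \emph{lucky} if the event of Lemma~\ref{l:timing} occurs with $\beta=1/2$. This has probability at most
\[ \exp\Bigl(h\bigl(2\gamma\ln(3/\gamma)-2^{-C-3}\bigr)\Bigr), \]
which is at most $1/(4C)$ if $\gamma$ is small enough. By Markov's inequality, with probability at least $1/2$ no type has more than half of its packets lucky.

Assume this, and suppose that the schedule exists. A packet of type $i$ is delivered within the $L_{i+1}$-block of its injection. So its lanes agree with the hot lanes in bits $i+1,\dots,C$ when it crosses them. It crosses them during $[t_p+L_i,\,t_p+\Delta_i)$, which is covered by the $g$ blocks above. Unless it is lucky, it therefore crosses at least $2^{-i-1}L_i$ hot lanes. The number of hot crossings made by type $i$ is thus at least
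\[ \frac12\cdot\frac{V}{L_i}\cdot2^{i-1}\cdot\frac{U}{2q}\cdot2^{-i-1}L_i=\frac{VU}{16q}. \]
The $17q$ types make more than $VU$ hot crossings in total, all before step $U$. This is impossible, since only $V$ lanes are hot in each step.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{t:alpha} and~\ref{t:theta}]
Fix $r$. Let $S$ be a large power of two, and take $L_1=S^2$, $L_{i+1}=8qSL_i$ and $\Delta_i=4qSL_i$. By (i) and Lemma~\ref{l:light}, the injections are $r$-schedulable and every source routing protocol has stretch more than $S$ with probability at least $1/2$. Here $d=4L_C=\Theta(S^{C+1})$, and $m$ and $D$ are polynomial in $S$. Hence $\alpha(r)\ge1/(C+1)\ge r/35$.

Next let $\tau=(\ln C)/(4C)$, and let $z$ be large. Take $L_i$ to be the least power of two that is at least $z^{(1+2\tau)^{i-1}}$, and let $\Delta_i=\lceil L_i^{1+\tau}\log^2z\rceil$. Then $\Delta_i=o(L_{i+1})$. Also $\Delta_i=o(L_1L_i)$, because $\tau(1+2\tau)^C\le\tau\sqrt C<1$. By (ii) and Lemma~\ref{l:light}, there are $(1,r)$-bounded routes on which every schedule gives some packet, of some type $i$, a delay of more than $\Delta_i$. That packet has $d_p=4L_i$, and $\log m=O(\log z)$. Hence $\theta(r)\ge1+\tau=1+\Omega(r\log(2/r))$.

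These bounds suffice for $r\le0.99$. For larger $r$, use Corollary~\ref{c:heavy} with $N=\lfloor1/(1-r)\rfloor$. An input that is allowed at rate $1-1/N$ is also allowed at rate $r$.
\end{proof}

\section{Polynomial Stretch with Active Routing}\label{s:active}

It remains to prove Theorem~\ref{t:gap}(b). We may assume that $\ve=1/N$ for an integer $N$.

\paragraph{Protocol.}
Define the scales $0,\dots,J$ as in Section~\ref{s:routing}. A \emph{commodity} $\kappa=(z,j)$ is a destination together with a scale. Every node $v\ne z$ that can reach $z$ has a queue for $\kappa$, whose length is $Q(v,\kappa)$. Let $\delta=\ve/(48m)$ and $W_j=3m2^j/\delta$. The \emph{price} of the queue is
\[ \pi(v,\kappa)=\exp(Q(v,\kappa)/W_j), \]
and we put $\pi(z,\kappa)=0$. The \emph{weight} of $\kappa$ on a link $(u,v)$ is $\pi(u,\kappa)-\pi(v,\kappa)$. It is defined when $u\ne z$ and both prices exist. Packets are ordered by age, with ties broken in a fixed way.

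Every $2N$th step is \emph{reserved}, and the other steps are \emph{ordinary}. In an ordinary step, each link $(u,v)$ considers the commodities that have a weight on it and satisfy $Q(u,\kappa)>m$. If the largest of their weights is positive, it transmits a packet of that commodity. A queue always gives up its youngest packets, so its oldest packet does not move in an ordinary step.

The reserved steps are grouped into slots of $n$, and the slots are given to the queues in a fixed cyclic order. At the start of its slot, a nonempty queue releases its oldest packet. This packet leaves the queues for good. It travels to its destination on a shortest path during the reserved steps of the slot.

Apart from the clock, a link needs to know only the queue lengths at its two ends.

\paragraph{Analysis.}
\begin{lemma}\label{l:queue}
Every queue of scale $j$ always has length at most $2^jQ^*$, where $Q^*=O(m^2\ve^{-1}\log(mD/\ve))$.
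\end{lemma}
\begin{proof}
Fix $r$-admissible routes. When a packet of commodity $\kappa$ is injected, add $1$ to a \emph{debt} $y(e,\kappa)$ for every link $e$ on its admissible route. In each ordinary step, each link cancels up to $1-\ve/2$ units of its debt, lowest scale first. In any $T$ consecutive steps a link can cancel at least $(1-\ve/2)^2T-1\ge rT-1$ units. Consider its debt of scales at most $j$. Applying admissibility to the interval since this debt was last zero shows that it never exceeds $2^j+2\le3\cdot2^j$.

For each queue let
\[ x(v,\kappa)=Q(v,\kappa)-\sum_{e\text{ leaves }v}y(e,\kappa)+\sum_{e\text{ enters }v}y(e,\kappa). \]
Then $|x-Q|\le\delta W_j$, where $j$ is the scale of $\kappa$. Let $\Phi=\sum W_j\exp(x(v,\kappa)/W_j)$, summed over all queues. An injection changes no value of $x$, and a release can only lower $\Phi$.

Consider an ordinary step. Let $\Pi$ be the largest price. For a link $e$, let $\omega_e$ be the maximum of zero and all weights on $e$. The weights telescope along a simple path from the queue of price $\Pi$ to its destination, so $\sum_e\omega_e\ge\Pi$.

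Let $\Delta x$ denote the change in $x$ during the step. The cancellation at $e$ contributes at most $(1-\ve/2)\omega_e$ to $\sum\pi\,\Delta x$. The transmission at $e$, or its absence, contributes at most $2-\omega_e$, because a queue of length at most $m$ has price at most $2$. Hence
\[ \sum\pi\,\Delta x\le2m-\ve\Pi/2. \]
Each $|\Delta x|$ is at most $m\le\delta W_j$, and $\sum|\Delta x|\le4m$. By the mean value theorem, each term of $\Phi$ changes by $\pi'\Delta x$ for some $\pi'$ with $|\pi'-\pi|\le(\exp(2\delta)-1)\pi\le3\delta\Pi$. So $\Phi$ increases by at most
\[ 2m-\ve\Pi/2+12m\delta\Pi=2m-\ve\Pi/4. \]

We always have $\Phi\le4n^2W_J\Pi$. Thus $\Phi$ can increase only when it is at most $32mn^2W_J/\ve$, and then by at most $2m$. It starts below this value, so it never exceeds $\Phi^*=32mn^2W_J/\ve+2m$. Therefore $Q(v,\kappa)\le W_j(1+\ln\Phi^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}(b)]
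A full cycle of slots lasts at most $\Gamma=2Nn^3(J+1)$ steps. The oldest queued packet of a commodity stays in its queue until it is released, which happens within $\Gamma$ steps. When a packet $p$ of scale $j$ is injected, Lemma~\ref{l:queue} shows that at most $n2^jQ^*$ packets of its commodity are queued, including $p$. All later packets are younger. So $p$ is delivered within $(n2^jQ^*+1)\Gamma$ steps. Since $2^j<2D_p$, the stretch is $O(n^4m^2\ve^{-2}\log^2(mD/\ve))$.
\end{proof}

\section{Conclusions}

When all packets are equally urgent, fixing routes at the source costs at most a polynomial factor in delay. We have shown that it can cost an exponential factor once there are two kinds of packets, and that at rate $1-\ve$ the optimal exponent of $d$ is $1/\ve\pm O(1)$.

Three questions remain. The first is the exact values of $\alpha(r)$ and $\theta(r)$. The second is whether a deterministic scheduler without shared counters can avoid the extra factor $n$. The third concerns protocols between source routing and active routing: how often must a packet be allowed to revise its route before the stretch becomes polynomial?

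\end{document}
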